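\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{topsep=3pt,itemsep=1pt,parsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\newsavebox{\framedcontent}
\newenvironment{framedblock}
  {\par\medskip\noindent\begin{lrbox}{\framedcontent}\begin{minipage}{0.96\textwidth}}
  {\end{minipage}\end{lrbox}\fbox{\usebox{\framedcontent}}\par\medskip}

\newcommand{\K}{\mathbb{K}}
\newcommand{\ring}{\K[\bm{X}]}
\newcommand{\M}{\bm{M}}
\newcommand{\F}{\bm{F}}
\newcommand{\cv}[1]{\bm{c}_{#1}}
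\newcommand{\tb}{\bm{t}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LM}{\mathcal{L}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Syz}{\operatorname{Syz}_{\M}(\F)}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\Select}{\operatorname{Select}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Computing syzygies in finite dimension by doubling a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $r$ commuting $D\times D$ matrices over a field and $m$ vectors of
length $D$, Neiger and Schost showed that the reduced Gr\"obner basis of the
syzygies of these vectors can be computed, for any monomial order, in
$O(mD^{\omega-1}+D^\omega(r+\log(d_1\cdots d_r)))$ field operations. Here
$\omega>2$ is a feasible exponent for matrix multiplication and $d_k$ is the
degree of the minimal polynomial of the $k$th matrix. We give a short proof of
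this theorem. We keep their doubling step but apply it in a different order,
so that the monomial basis is found by a single loop whose correctness and
length both follow from one elementary lemma. The same argument allows $d_k$
to be replaced by the width of the monomial basis in the $k$th variable. In
particular the cost is $O(mD^{\omega-1}+rD^\omega\log(2+D/r))$ for every
monomial order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\K$ be a field, let $r,m,D$ be positive integers, and write
$\ring=\K[X_1,\ldots,X_r]$. A tuple $\M=(\M_1,\ldots,\M_r)$ of pairwise
commuting matrices in $\K^{D\times D}$ turns the space of row vectors
$\K^{1\times D}$ into a $\ring$-module, on which $X_k$ acts as right
multiplication by $\M_k$. Up to isomorphism, all $\ring$-modules of dimension
$D$ over $\K$ are of this form. We study the relations between $m$ elements of
such a module, given as the rows $\bm{f}_1,\ldots,\bm{f}_m$ of a matrix $\F$.
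These relations form the kernel $\Syz$ of the map
\[
  v:\ring^m\to\K^{1\times D},\qquad
  (p_1,\ldots,p_m)\mapsto \bm{f}_1\,p_1(\M)+\cdots+\bm{f}_m\,p_m(\M),
\]
and are called \emph{syzygies}.

\begin{framedblock}
\begin{problem}[Gr\"obner basis of syzygies]
\label{pbm}
\mbox{}

\textsf{Input:} a monomial order $\prec$ on $\ring^m$; pairwise commuting
$\M_1,\ldots,\M_r\in\K^{D\times D}$; $\F\in\K^{m\times D}$.

\textsf{Output:} the reduced $\prec$-Gr\"obner basis of $\Syz$.
\end{problem}
\end{framedblock}

\begin{example}
If the $\M_k$ are the multiplication matrices of a finite-dimensional quotient
$\ring/\mathcal{I}$ and the only row of $\F$ represents $1$, then
$\Syz=\mathcal{I}$. This covers the ideal of a finite set of points, as well
as the change of monomial order once multiplication matrices are known.
Further instances, such as Hermite-Pad\'e approximation, are described in
\cite[Sec.\,1]{NS20}.
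\end{example}

\paragraph{Main result.}
As in \cite{NS20}, we count operations in $\K$, and we do not charge for
comparing or manipulating monomials. We fix $\omega$ such that two $n\times n$
matrices can be multiplied in $O(n^\omega)$ operations. We take $\omega>2$,
the usual convention behind the bounds for Gaussian elimination used both here
and in \cite{NS20}.

Let $d_k$ be the degree of the minimal polynomial of $\M_k$. Let $\delta_k$ be
the least positive integer that exceeds the degree in $X_k$ of every element
of the $\prec$-monomial basis of $\ring^m/\Syz$. We call $\delta_k$ the
\emph{width} of this basis in $X_k$.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm which solves Problem~\ref{pbm} in
\[
  O\big(mD^{\omega-1}+D^\omega(r+\log(\delta_1\cdots\delta_r))\big)
\]
operations in $\K$. We have $\delta_k\le d_k$ for all $k$ and
$\delta_1\cdots\delta_r\le(1+D/r)^r$, so this cost lies in both
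\[
  O\big(mD^{\omega-1}+D^\omega(r+\log(d_1\cdots d_r))\big)
  \quad\text{and}\quad
  O\big(mD^{\omega-1}+rD^\omega\log(2+D/r)\big).
\]
\end{theorem}

The bound involving the $d_k$ is the main theorem of Neiger and Schost
\cite[Thm.\,1.7]{NS20}; since $d_k\le D$, it is in
$O(mD^{\omega-1}+rD^\omega\log(D))$. Our purpose is to prove it more simply,
and the two other bounds are by-products. The last one was obtained in
\cite[Rmk.\,3.11]{NS20} for the lexicographic term over position order only.
The second theorem of \cite{NS20}, about computing multiplication matrices, is
not considered here.

\paragraph{Overview of the algorithm.}
Once the monomial basis $\E$ is known, the Gr\"obner basis is obtained by
solving a linear system. To find $\E$, we maintain a box of exponents and a
set $\C$ of monomials with linearly independent images under $v$. All we ask
is that $\C$ contain the part of $\E$ lying in the box; it may contain wrong
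monomials too. This property survives doubling a side of the box, which takes
two matrix products and one elimination.

The side to be doubled is chosen as follows: \emph{take the smallest monomial
of $\C$ that lies on a wall of the box, and push that wall outwards.}
Lemma~\ref{lem:wall} states that this monomial always belongs to $\E$, and
that $\C=\E$ when there is no such monomial. Hence a wall moves only if $\E$
reaches it, which bounds the number of steps, and the result is correct when
no wall can move.

\paragraph{Previous work.}
Finding $\E$ through linear dependencies, one monomial at a time, goes back to
M\"oller and Buchberger \cite{MB82} and to Faug\`ere, Gianni, Lazard and Mora
\cite{FGLM93}; see also \cite{MMM93}. The cost is then cubic in $D$.
Alternating squarings and eliminations is an idea of Keller-Gehrig
\cite{KG85}. Jeannerod, Neiger, Schost and Villard \cite[Sec.\,7]{JNSV17} used
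it to solve Problem~\ref{pbm} for $r=1$, and Neiger and Schost \cite{NS20}
treated the general case (see also the thesis \cite{Nei16}). Later work gives
other algorithms under additional hypotheses \cite{NN20,BNS22}, and faster
ones for Krylov bases of a single matrix \cite{NPV24}. We know of no proof of
the general theorem other than that of \cite{Nei16,NS20}.

That proof identifies $\E$ with the row rank profile of a multi-Krylov matrix
\cite[Thm.\,3.6]{NS20}. The variables are exhausted one after the other, and
an induction over two nested loops shows that each intermediate set is exactly
the rank profile of a certain submatrix \cite[Prop.\,3.7]{NS20}. This rests on
three lemmas. The first handles a doubling step, the second bounds the length
of the inner loop, and the third shows, by a further induction over rows, that
a profile which is unchanged by one step is unchanged by all later steps in
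the same variable \cite[Lem.\,3.8--3.10]{NS20}.

We take from \cite{NS20} the doubling step itself (Lemma~\ref{lem:double} is
a weak form of their Lemma~3.8), the recovery of the Gr\"obner basis from
$\E$, and the counting argument behind $\log(2+D/r)$. What is new is the
weaker invariant, the rule for choosing the next variable, and
Lemma~\ref{lem:wall}. With these, the intermediate sets never have to be
identified and no stabilization property is needed. The multi-Krylov matrix,
the nested induction and the last two of the three lemmas all disappear. No
result of \cite{NS20} is used in the proof.

\paragraph{Outline.}
Section~\ref{sec:prelim} recalls classical facts on monomial bases and
Gaussian elimination. Section~\ref{sec:syz} proves Theorem~\ref{thm:main}.

\section{Notations and definitions}
\label{sec:prelim}

\paragraph{Monomial orders and monomial basis.}
Let $\cv{1},\ldots,\cv{m}$ be the canonical basis of $\ring^m$. A
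\emph{monomial} is an element $\mu=X_1^{e_1}\cdots X_r^{e_r}\cv{i}$, and we
write $\deg_k(\mu)=e_k$. Its \emph{divisors} are obtained by lowering
exponents. A \emph{monomial order} is a total order on monomials such that,
for all $k$, we have $\mu\prec X_k\mu$, and $\mu\prec\nu$ implies
$X_k\mu\prec X_k\nu$. It is a well-order \cite[Ch.\,15]{Eis95}. Since the
matrices commute, $v(X_k\mu)=v(\mu)\M_k$.

Call $\mu$ \emph{standard} if $v(\mu)$ is not a $\K$-linear combination of the
vectors $v(\nu)$ with $\nu\prec\mu$; equivalently, if $\mu$ is not the leading
monomial of a nonzero syzygy. The set $\E$ of standard monomials is the
\emph{$\prec$-monomial basis} of $\ring^m/\Syz$. We say that a set of
monomials is \emph{free} if the family of their images under $v$ is linearly
independent. A free set has at most $D$ elements. The following facts are well
known.

\begin{lemma}
\label{lem:std}
\begin{enumerate}[(a)]
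\item The set $\E$ is free. If $\mu\notin\E$, then $v(\mu)$ is a linear
  combination of the $v(\varepsilon)$ with $\varepsilon\in\E$ and
  $\varepsilon\prec\mu$.
\item Every divisor of a standard monomial is standard.
\end{enumerate}
\end{lemma}
\begin{proof}
The largest monomial occurring in a nontrivial linear relation is not
standard, so $\E$ is free. The rest of (a) follows from the definition by
induction along $\prec$. For (b), if $v(\mu)=\sum_{\nu\prec\mu}a_\nu v(\nu)$,
then multiplying by $\M_k$ shows that $X_k\mu$ is not standard either.
\end{proof}

For $\mu\notin\E$, let $\nf(\mu)$ be the unique linear combination of standard
monomials with the same image as $\mu$. By (a), $\mu-\nf(\mu)$ is a syzygy
with leading monomial $\mu$. The reduced Gr\"obner basis of $\Syz$ is
therefore
\begin{equation}
\label{eq:gb}
  \{\mu-\nf(\mu)\mid\mu\in\LM\},
\end{equation}
where $\LM$ is the set of nonstandard monomials whose proper divisors are all
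standard.

\paragraph{Gaussian elimination.}
The reduced column echelon form of a matrix in $\K^{s\times D}$ can be
computed deterministically in $O(sD^{\omega-1})$ operations
(\cite[Ch.\,2]{Sto00}, \cite[Sec.\,3.5]{JPS13}). Its pivots indicate the rows
of the matrix which are not in the span of the preceding rows, and its entries
express every row as a combination of those. This is the only algorithmic
result we use besides matrix multiplication.

For a finite set $\Sset$ of monomials, put
\[
  \Select(\Sset)=\big\{\mu\in\Sset \;\big|\;
  v(\mu)\notin\operatorname{span}\{v(\nu)\mid\nu\in\Sset,\ \nu\prec\mu\}\big\}.
\]
Given the images of the elements of $\Sset$, one finds this set by sorting
them according to $\prec$ and computing one echelon form. It is immediate from
the definitions that
\begin{equation}
\label{eq:select}
  \Select(\Sset)\text{ is free and contains }\Sset\cap\E.
\end{equation}

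\section{Computing bases of syzygies via linear algebra}
\label{sec:syz}

We prove two lemmas on approximations of $\E$ in Section~\ref{sec:cand}, use
them to compute $\E$ in Section~\ref{sec:monbas}, and deduce the Gr\"obner
basis in Section~\ref{sec:gb}.

\subsection{Candidates for the monomial basis}
\label{sec:cand}

\begin{definition}
Let $\tb=(t_1,\ldots,t_r)$ be a tuple of positive integers. The
\emph{$\tb$-box} is the set of monomials $\mu$ with $\deg_k(\mu)<t_k$ for all
$k$. A monomial $\mu$ is \emph{on wall $k$} if $\deg_k(\mu)=t_k-1$. A
\emph{$\tb$-candidate} is a free set of monomials which contains every
standard monomial of the $\tb$-box.
\end{definition}

\begin{lemma}
\label{lem:double}
Let $\C$ be a $\tb$-candidate, and let $\tb'$ be obtained from $\tb$ by
doubling $t_k$. Then $\Select(\C\cup X_k^{t_k}\C)$ is a $\tb'$-candidate.
\end{lemma}
\begin{proof}
A standard monomial of the $\tb'$-box has the form $\varepsilon$ or
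$X_k^{t_k}\varepsilon$ with $\varepsilon$ in the $\tb$-box. By
Lemma~\ref{lem:std}(b), $\varepsilon$ is standard, so it is in $\C$. Now apply
\eqref{eq:select}.
\end{proof}

\begin{lemma}
\label{lem:wall}
Let $\C$ be a $\tb$-candidate. If no element of $\C$ is on a wall, then
$\C=\E$. Otherwise, the smallest element of $\C$ which is on a wall is
standard.
\end{lemma}
\begin{proof}
There is nothing to prove if $\C=\E$. Otherwise, let $\nu$ be the smallest
monomial which belongs to exactly one of $\C$ and $\E$.

If $\nu$ were in $\C\setminus\E$, then by Lemma~\ref{lem:std}(a), $v(\nu)$
would be a combination of images of smaller standard monomials. These are in
$\C$ by the choice of $\nu$, and $\C$ would not be free. So
$\nu\in\E\setminus\C$, and therefore $\nu$ is outside the $\tb$-box.

Replace each exponent $\deg_k(\nu)\ge t_k$ by $t_k-1$. This gives a proper
divisor $\nu'$ of $\nu$ which is in the box and on a wall. It is standard by
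Lemma~\ref{lem:std}(b), hence it is in $\C$. Thus $\C$ does have elements on a
wall, and the smallest one $\mu$ satisfies $\mu\preceq\nu'\prec\nu$. As $\C$
and $\E$ agree below $\nu$, we get $\mu\in\E$.
\end{proof}

\subsection{Computing the monomial basis}
\label{sec:monbas}

In the next algorithm, each monomial is stored together with its image under
$v$. Initially these images are the rows $v(\cv{i})=\bm{f}_i$ of $\F$.

\begin{framedblock}
\begin{algorithm}[\textsc{MonomialBasis}]
\label{algo:monbas}
\mbox{}

\textsf{Input:} $\prec$, $\M$, $\F$ as in Problem~\ref{pbm}.

\textsf{Output:} the monomial basis $\E$ and the vectors $v(\varepsilon)$ for
$\varepsilon\in\E$.
\begin{enumerate}[\bf 1.]
\item $\C\leftarrow\Select(\{\cv{1},\ldots,\cv{m}\})$;\quad
  $t_k\leftarrow1$ and $\bm{P}_k\leftarrow\M_k$ for $1\le k\le r$
\item \textsf{While} some element of $\C$ is on a wall of the $\tb$-box:
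  \begin{enumerate}[\bf a.]
  \item $\mu\leftarrow$ the smallest such element;\quad
    $k\leftarrow$ any index such that $\deg_k(\mu)=t_k-1$
  \item compute $v(X_k^{t_k}\nu)=v(\nu)\bm{P}_k$ for all $\nu\in\C$, by one
    matrix product
  \item $\C\leftarrow\Select(\C\cup X_k^{t_k}\C)$;\quad
    $t_k\leftarrow2t_k$;\quad $\bm{P}_k\leftarrow\bm{P}_k^2$
  \end{enumerate}
\item \textsf{Return} $\C$ and the images of its elements
\end{enumerate}
\end{algorithm}
\end{framedblock}

\begin{proposition}
\label{prop:monbas}
Algorithm~\ref{algo:monbas} is correct. It performs at most
$r+\log_2(\delta_1\cdots\delta_r)$ iterations, and its cost is
$O(mD^{\omega-1}+D^\omega(r+\log(\delta_1\cdots\delta_r)))$ operations in $\K$.
\end{proposition}
\begin{proof}
Whenever the loop condition is tested, we have $\bm{P}_k=\M_k^{t_k}$ for all
$k$, and $\C$ is a $\tb$-candidate. The latter holds after Step~1 by
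\eqref{eq:select}, and is preserved by Lemma~\ref{lem:double}.

By Lemma~\ref{lem:wall}, the monomial $\mu$ of Step~2.a is standard. So an
iteration with index $k$ starts with $t_k=\deg_k(\mu)+1\le\delta_k$, and it
doubles $t_k$. There are thus at most $1+\log_2(\delta_k)$ iterations with
index $k$. When the loop ends, the same lemma gives $\C=\E$.

Step~1 costs $O(mD^{\omega-1})$. Since $\C$ has at most $D$ elements, an
iteration consists of two products of matrices of size at most $D\times D$ and
one elimination on at most $2D$ rows, which costs $O(D^\omega)$.
\end{proof}

\begin{example}
Take the ideal $\langle X^2-Y,\,Y^2-X\rangle$ of $\K[X,Y]$, whose quotient has
dimension $4$, and the lexicographic order with $X\prec Y$. Starting from
$\C=\{1\}$, and choosing $X$ at the first iteration, the algorithm runs as
follows.
\[
\begin{array}{c|c|c|l}
\mu & \text{variable} & \text{new }\tb & \text{new }\C\\\hline
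1   & X & (2,1) & \{1,X\}\\
1   & Y & (2,2) & \{1,X,Y,XY\}\\
X   & X & (4,2) & \{1,X,X^2,X^3\}\\
X^3 & X & (8,2) & \{1,X,X^2,X^3\}
\end{array}
\]
After the second iteration, $\C$ contains the nonstandard monomials $Y$ and
$XY$, and both are on a wall. They do not cause that wall to move, because the
smaller monomial $X$ takes precedence, and the next elimination removes them.
\end{example}

\subsection{Computing the basis of syzygies}
\label{sec:gb}

An element of $\LM$ is either some $\cv{i}$ or some $X_k\varepsilon$ with
$\varepsilon\in\E$. Thus $\LM$ has at most $m+rD$ elements, and it is deduced
from $\E$ without operations in $\K$.

\begin{framedblock}
\begin{algorithm}[\textsc{SyzygyBasis}]
\label{algo:gb}
\mbox{}

\textsf{Input:} $\prec$, $\M$, $\F$ as in Problem~\ref{pbm}.

\textsf{Output:} the reduced $\prec$-Gr\"obner basis of $\Syz$.
\begin{enumerate}[\bf 1.]
\item compute $\E$ and the matrix $\bm{B}$ with rows $v(\varepsilon)$,
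  $\varepsilon\in\E$, by Algorithm~\ref{algo:monbas}
\item $\bm{T}\leftarrow$ the matrix with rows $v(\mu)$, $\mu\in\LM$, taken from
  $\F,\bm{B}\M_1,\ldots,\bm{B}\M_r$
\item find $\bm{N}$ such that $\bm{T}=\bm{N}\bm{B}$, from the reduced column
  echelon form of
  $\left[\begin{smallmatrix}\bm{B}\\ \bm{T}\end{smallmatrix}\right]$
\item \textsf{Return}
  $\{\mu-\sum_{\varepsilon\in\E}\bm{N}_{\mu,\varepsilon}\,\varepsilon\mid\mu\in\LM\}$
\end{enumerate}
\end{algorithm}
\end{framedblock}

\begin{proposition}
\label{prop:gb}
Algorithm~\ref{algo:gb} is correct, and its Steps~2 to~4 cost
$O(mD^{\omega-1}+rD^\omega)$ operations in $\K$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:std}(a), the rows of $\bm{B}$ are independent and span those
of $\bm{T}$. So they are the pivot rows at Step~3, and row $\mu$ of $\bm{N}$
holds the coefficients of $\nf(\mu)$. The output is therefore \eqref{eq:gb}.
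The cost is that of $r$ products of size at most $D\times D$ and of one
elimination on at most $m+(r+1)D$ rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:monbas} and~\ref{prop:gb} give the first cost bound,
and it remains to estimate the widths. The matrix $\M_k^{d_k}$ is a linear
combination of lower powers of $\M_k$, so $X_k^{d_k}\cv{i}$ is nonstandard for
all $i$. By Lemma~\ref{lem:std}(b), so are its multiples, whence
$\delta_k\le d_k$.

By Lemma~\ref{lem:std}(b) again, for each $k$ there is an index $i$ such that
$X_k^e\cv{i}\in\E$ for $1\le e<\delta_k$. All these monomials are distinct, so
$\sum_k(\delta_k-1)\le D$. The inequality of arithmetic and geometric means
gives $\delta_1\cdots\delta_r\le(1+D/r)^r$.
\end{proof}

\begin{example}
The widths can be much smaller than the degrees $d_k$. For $r\ge2$, consider
the ideal $\langle X_1^2-X_2,\ldots,X_{r-1}^2-X_r,X_r^2-X_1\rangle$ and an
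order which refines total degree. The generators have pairwise coprime leading
monomials, so $\E$ consists of the $D=2^r$ squarefree monomials and
$\delta_k=2$. Each variable generates the quotient as an algebra, so $d_k=D$.
The first bound of Theorem~\ref{thm:main} is then $O(rD^\omega)$, while the
bound involving the $d_k$ is $O(r^2D^\omega)$.
\end{example}

\end{document}
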